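# Which Pairwise Measures of Causal Strength Determine a Granger Causality Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise Granger analysis usually reports one number for each ordered pair of time series. We ask which choices of this number determine the fully conditional causality graph when that graph is strongly causal, that is, acyclic with at most one directed path between any two nodes. We answer the question for all continuous functionals of the coherence. Up to a monotone change of scale, the ones that work are exactly the averages of the squared coherence against a frequency weighting with infinite support. For these we give a recovery algorithm that needs no faithfulness or no-cancellation assumption. Every other choice, including Geweke's measure and Gaussian transfer entropy, fails on four nodes. No choice identifies a larger class of acyclic graphs closed under edge deletion. Under uniform bounds on edge strength, noise and memory, $O(\log n)$ Gaussian samples suffice for recovery.

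***Keywords—*** Granger causality, strongly causal graph, multitree, coherence, identifiability, vector autoregression

## 1 Introduction and Review

The Granger causality graph of a multivariate time series records which components help to predict which others, given the past of all the rest [1]. In large systems it is common to examine the components two at a time instead. A pairwise relation may then reflect a direct edge, a longer path, or a common cause.

Kinnear and Mazumdar [2, 3] introduced *strongly causal* graphs, also known as multitrees, as a setting in which these cases can be separated. They recover such a graph from the yes/no outcomes of pairwise tests, assuming that a common cause never produces pairwise causality in one direction only. That assumption fails for something as simple as a source reaching two nodes with different delays. Their finite-sample heuristic also uses information that their theorem does not: it ranks candidate edges by a ratio of prediction errors, whose logarithm is Geweke's measure [4]. This suggests a question. *Do the strengths of the pairwise relations determine a strongly causal graph, and does it matter how strength is measured?*

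For trees the choice of measure matters little. Following Chow and Liu [5], spanning tree methods have been based on mutual information [6], on directed information [7], and on mean coherence. The last was introduced for trees by Materassi and Innocenti [8] and extends to polytrees [9]. Strongly causal graphs, however, can have undirected cycles and quadratically many edges, and a confounded pair can be more strongly related than any pair joined by an edge.

The closest analogue of our recovery result comes from extreme value theory. Gissibl, Klüppelberg and Otto [10] identify a class of max-linear models from their tail dependence coefficients and source nodes. Proposition 1 below is a Hilbert space counterpart of their Lemma 2.1, and Algorithm 1 shares their plan of passing from sources to an ordering and then to a recursion. We know of no earlier classification of the measures that permit recovery.

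Our contributions are the following. Section 2.4 shows that mean coherence recovers every strongly causal graph, whatever its filters. Section 2.5 contains the main theorem, that weighted mean coherence is the only continuous functional of the coherence with this property. It also shows that strong causality is the exact limit of the method. Section 3 treats estimation error, and Section 4 lists open questions. Longer proofs are in the appendices.

## 2 Pairwise Strength and Graph Topology

### 2.1 Formal Setting

**Definition 1 (Basic Setup).** The process $x(t)\in\mathbb R^n$ is centered, wide-sense stationary, and satisfies
$$x(t)=B(z)x(t)+v(t),\qquad B(z)=\sum_{\tau\ge1}B[\tau]z^{-\tau}.$$
The coefficients are real and absolutely summable, $\det(I-B(z))\ne0$ for $|z|\ge1$, and $v$ is white with covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$. We call $x$ a *VAR* if $B$ is a polynomial in $z^{-1}$.

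We write $A=(I-B)^{-1}$, so that $x=Av$, and $S$ for the spectral density. Filters are viewed as functions of frequency through $z=e^{\mathrm i\omega}$. For even functions we put $\langle f\rangle=\pi^{-1}\int_0^\pi f\,d\omega$. Inequalities between functions are meant at every frequency.

**Definition 2 (Causality Graph).** The graph $\mathcal G$ on $[n]$ has an edge $j\to i$, for $j\ne i$, when $B_{ij}\ne0$. The filters $B_{ii}$ are unrestricted and are not counted as edges. We write $pa(i)$ for the parents of $i$, $an(i)$ for its ancestors, and $An(i)=an(i)\cup\{i\}$. A *source* is a node without parents. A *strongly causal graph* (SCG) is a directed acyclic graph (DAG) with at most one directed path between any two nodes.

### 2.2 Pairwise Measures of Strength

Let $h_i$ be the canonical spectral factor of $S_{ii}$. Then $e_i=h_i^{-1}x_i$ is the unit variance innovation of $x_i$ with respect to its own past. For $i\ne j$ define
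$$\rho_{ij}[\tau]=\mathbb E\,e_i(t)e_j(t-\tau),\qquad \rho_{ij}=\sum_{\tau\in\mathbb Z}\rho_{ij}[\tau]z^{-\tau}=\frac{S_{ij}}{h_i\overline{h_j}},\qquad c_{ij}=|\rho_{ij}|^2 .$$
The function $c_{ij}$ is the (squared) *coherence*. It belongs to
$$\mathcal X=\{c\in C[0,\pi]:0\le c<1\},$$
which we equip with the uniform norm.

The component $j$ pairwise Granger-causes $i$ exactly when $e_i(t)$ is not orthogonal to the past of $x_j$. Equivalently, $\rho_{ij}[\tau]\ne0$ for some $\tau\ge1$ [11].

**Definition 3 (One-Way Pair).** We write $j\rightsquigarrow i$ if $\rho_{ij}$ is nonzero and strictly causal. This means that $j$ pairwise causes $i$, that $i$ does not pairwise cause $j$, and that $e_i(t)$ and $e_j(t)$ are uncorrelated.

**Definition 4 (Measure, Table).** A *measure of strength* is a continuous map $\Phi:\mathcal X\to\mathbb R$. The *$\Phi$-table* of $x$ is the list of its one-way pairs $j\rightsquigarrow i$, each labelled by $\Phi(c_{ij})$. We say that $\Phi$ *identifies* a class of graphs if any two VARs with graphs in the class and equal $\Phi$-tables have the same graph.

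**Remark 1.** In all of our counterexamples, every pair is either one-way or uncorrelated at all lags. The negative results therefore hold however a measure is extended to other correlated pairs. They also hold if the outcome of every binary pairwise test is supplied.

**Example 1.** Geweke's measure is the logarithm of the ratio of the prediction errors of $x_i(t)$ without and with the past of $x_j$. For Gaussian processes it is twice the transfer entropy [12]. If $j\rightsquigarrow i$, the process $e_i-\rho_{ij}e_j$ is uncorrelated with $e_j$ and has spectrum $1-c_{ij}$. By the Szegő–Kolmogorov formula, Geweke's measure is then
$$\Phi_G(c_{ij})=-\langle\log(1-c_{ij})\rangle .$$
A second choice is the one-sided population form of Haugh's statistic [13],
$$H_{ij}=\sum_{\tau\ge1}\rho_{ij}[\tau]^2 .$$
It vanishes exactly when $j$ does not pairwise cause $i$. On one-way pairs it equals the *mean coherence* $\langle c_{ij}\rangle$.

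### 2.3 Strongly Causal Graphs

Put $a_{ik}=\sigma_kA_{ik}/h_i$. Then $|a_{ik}|^2$ is the share of the spectrum of $x_i$ that is due to the noise $v_k$, and $\sum_k|a_{ik}|^2=1$. These shares are defined by the full model, but in an SCG they are closely tied to pairwise quantities.

**Proposition 1 (Coherence and Shares).** *Let $\mathcal G$ be an SCG and $i\neq j$. Then*
$$c_{ij}\le\sum_{k\in An(j)}|a_{ik}|^2. \tag{1}$$
*If $j\in an(i)$, then $j\rightsquigarrow i$, equality holds in (1), and*
$$a_{ik}=\rho_{ij}a_{jk}\qquad\text{for all }k\in An(j). \tag{2}$$

That ancestors are pairwise causes in an SCG is due to [2]. The quantitative statement says that an ancestor $j$ accounts for the shares of all its own ancestors, plus its own share. Any other node $j$ accounts for at most the shares of its ancestors. This distinction survives averaging over frequency, but the logarithm in $\Phi_G$ destroys it.

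**Example 2 (Two Graphs with the Same Geweke Measures).** Let $v$ have identity covariance, let $0<a,b<1/2$, and set
$$x_1=v_1,\qquad x_2=v_2,\qquad x_3=\sqrt a\,z^{-1}(x_1+x_2)+\sqrt{1-2a}\,v_3 .$$
We complete the system in two ways:
$$\begin{aligned}
\text{mediated:}\quad &x_4=rz^{-1}x_3+\sqrt{1-r^2}\,v_4,\\
\text{confounded:}\quad &x_4=\tfrac{\sqrt b}{2}(z^{-2}+z^{-3})(x_1+x_2)+g(z)v_4 .
\end{aligned}$$
Here $g$ is the canonical factor of $1-2b\cos^2(\omega/2)$. Both graphs are SCGs. In both systems $x_1$ and $x_2$ are uncorrelated, every other pair is one-way from the lower index to the higher, and $c_{31}=c_{32}=a$. The other coherences are:

| | $c_{41}=c_{42}$ | $c_{43}$ |
|---|---|---|
| mediated | $ar^2$ | $r^2$ |
| confounded | $b\cos^2(\omega/2)$ | $4ab\cos^2(\omega/2)$ |

A standard integral gives
$$\Phi_G\big(y\cos^2(\omega/2)\big)=-\log(1-f(y)),\qquad f(y)=1-\tfrac14\big(1+\sqrt{1-y}\big)^2 .$$
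All twelve Geweke measures therefore agree if $r^2=f(4ab)$ and $af(4ab)=f(b)$. Since $f$ is strictly convex with $f(0)=0$, we have $\frac12f(2b)>f(b)$. The second equation thus has a root $a\in(0,1/2)$. For $b=7/16$ it is $a\approx0.471$.

Mean coherence separates the two systems. The quantity $H_{43}-H_{41}-H_{42}$ equals $(1-2a)r^2>0$ in the first and $(2a-1)b<0$ in the second.

### 2.4 Recovering $\mathcal G$ via Mean Coherence

Let $\mu$ be a probability measure on $[0,\pi]$, and let $\theta_{ik}=\int|a_{ik}|^2d\mu$ be the averaged shares. Call an array $(W_{ij})_{i\ne j}$ *admissible for $\mu$* if

- $0\le W_{ij}\le\int c_{ij}\,d\mu$ for all pairs,
- $W_{ij}=\int c_{ij}\,d\mu$ when $j\rightsquigarrow i$, and
- $W_{ij}=0$ when $j$ does not pairwise cause $i$.

The array $H$ is admissible for the uniform measure. For any $\mu$, the table of $c\mapsto\int c\,d\mu$, padded with zeros, is admissible.

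**Theorem 1 (Recovery).** *Let $\mathcal G$ be an SCG. Suppose that $\mu$ is uniform, or that $x$ is a VAR and $\mu$ has infinite support. From any admissible $W$, Algorithm 1 computes $\mathcal G$ and all the shares $\theta_{ij}$ in $O(n^2+n|\mathcal E|)$ operations, where $\mathcal E$ is the edge set.*

> **Algorithm 1: Recovery from Pairwise Strengths**
>
> 1. Set $V_0=\{s: W_{sj}=0\text{ for all }j\ne s\}$.
> 2. List $V_0$ first. List the other nodes $i$ by increasing size of $\{s\in V_0:W_{is}>0\}$, breaking ties by decreasing $\sum_{s\in V_0}W_{is}$.
> 3. For each $i$ in this order:
>    - For each $j$ preceding $i$, in order, set
>    $$\theta_{ij}=\max\Big\{0,\;W_{ij}-\sum_{p\in pa(j)}\Theta_{ip}\Big\},\qquad \Theta_{ij}=\theta_{ij}+\sum_{p\in pa(j)}\Theta_{ip}.$$
>    - Set $\theta_{ij}=0$ for $j$ after $i$, and $\theta_{ii}=1-\sum_{j\ne i}\theta_{ij}$.
>    - Set $an(i)=\{j\ne i:\theta_{ij}>0\}$ and $pa(i)=an(i)\setminus\bigcup_{j\in an(i)}pa(j)$.

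**Remark 2.** For a confounded pair, the filter $T_{ij}$ in Assumption 1 of [2] is a positive multiple of $\rho_{ji}$. That assumption requires this filter to be constant or two-sided. Theorem 1 shows that no condition on it is needed once the energy of each side is known.

### 2.5 The Identifying Measures

We can now state the main result. No monotonicity, smoothness or integral representation of $\Phi$ is assumed.

**Theorem 2 (Classification).** *Let $n\ge4$ and let $\Phi$ be a measure of strength. The following are equivalent.*

1. *$\Phi$ identifies the SCGs on $n$ nodes.*
2. *There are a probability measure $\mu$ on $[0,\pi]$ with infinite support and a continuous, strictly monotone $\psi:[0,1)\to\mathbb R$ such that*
$$\Phi(c)=\psi\Big(\int c\,d\mu\Big)\qquad\text{for all }c\in\mathcal X. \tag{3}$$

The proof of necessity uses only four graphs. Separating a chain from a fork forces $\Phi$ to be monotone. Separating the two graphs of Example 2 forces its level sets to be local translates of one another, and hence parallel hyperplanes.

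**Corollary 1.** *None of Geweke's measure, the peak coherence $\max c$, and the mean modulus $\langle\sqrt c\rangle$ identifies the SCGs on four nodes.*

*Proof.* A measure of the form (3) has convex level sets. Each listed measure takes the same value at the two functions $(2\pm\cos\omega)/4$, and a different value at their midpoint $1/2$. ∎

Strong causality is a sufficient condition in [2]. For the measures (3) it is also necessary, in the following sense.

**Theorem 3 (Maximality).** *Let $\mathcal C$ be a class of DAGs on $[n]$ that is closed under deleting edges. A measure as in (3) identifies $\mathcal C$ if and only if every member of $\mathcal C$ is an SCG.*

**Corollary 2.** *For $n\ge4$, no measure of strength identifies a class of DAGs that is closed under deleting edges and strictly contains the SCGs.*

*Proof.* By Theorem 2 such a measure has the form (3), and Theorem 3 then applies. ∎

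## 3 Finite Samples

Algorithm 1 orders the nodes by their coherence with the sources, which can decay exponentially with depth. We now give a local variant that tolerates errors of a size independent of $n$. It uses $H_{ij}$ and the symmetric quantity $C_{ij}=\langle c_{ij}\rangle$.

**Assumption 1.** For some $\beta,\eta\in(0,1]$, every edge $j\to i$ has $H_{ij}\ge\beta$, and every node has $|a_{ii}|^2\ge\eta$.

This is a lower bound on each edge's strength and on each node's own noise. It does not exclude cancellations in confounded pairs. Given estimates $\hat H$ and $\hat C$, put
$$\varepsilon=\frac{\eta^2\beta^2}{10},\qquad \gamma=\frac{\eta\beta}2,\qquad \hat\Delta_i(j,Q)=\hat H_{ij}-\sum_{p\in Q}\hat H_{ip}.$$

> **Algorithm 2: Stable Recovery**
>
> Start with $P=\emptyset$ and repeat until $P=[n]$:
>
> 1. For $i\notin P$, set $J_i=\{j\in P:\hat H_{ij}\ge\beta-\varepsilon,\ \hat\Delta_i(j,pa(j))>\gamma\}$.
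> 2. Let $E_i$ consist of the members of $J_i$ that are not ancestors of another member of $J_i$.
> 3. Call $i$ *ready* if $\hat\Delta_i\big(m,\{p\in E_i:\hat C_{pm}>\varepsilon\}\big)\le\gamma$ for all $m\notin P\cup\{i\}$.
> 4. Choose a ready $i$, set $pa(i)=E_i$, and add $i$ to $P$.

**Theorem 4 (Stability).** *Let $\mathcal G$ be an SCG and let Assumption 1 hold. If every entry of $\hat H$ and $\hat C$ is within $\varepsilon$ of its true value, then Algorithm 2 returns $\mathcal G$ in polynomial time.*

**Proposition 2 (Sample Size).** *Suppose in addition that $x$ is Gaussian and that, for all $i,j$,*
$$\sum_\tau(1+|\tau|)\,|\mathbb E\,x_i(t)x_j(t-\tau)|\le M,\qquad S_{ii}\ge1/M .$$
*There is a constant $K=K(M,\beta,\eta)$ such that, for $n\ge 2$ and $0<\alpha<1$, the graph can be recovered with probability at least $1-\alpha$ from $K\log(n/\alpha)$ consecutive observations.*

No bound is imposed on the depth, the out-degrees, or the condition number of the full spectral density.

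## 4 Conclusion

One number per ordered pair determines a strongly causal graph, provided the number is chosen correctly. Geweke's measure and Haugh's statistic vanish on the same pairs, and they agree to first order on weak one-way pairs. Yet only the second determines the graph, and Theorem 2 shows that it is essentially the only continuous functional of the coherence that does.

Three questions remain open. The classification does not cover measures that depend on the phase of $\rho_{ij}$ on one-way pairs. We have not treated graphs with feedback. Finally, the constant in Proposition 2 comes from a compactness argument, and its optimal dependence on $\beta$ and $\eta$ is unknown.

## Appendix A: Overview

Appendix B proves the results of Section 2, and Appendix C those of Section 3. A *cosine polynomial* is a real polynomial in $\cos\omega$. These are dense in $C[0,\pi]$. We also use three classical facts.

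- By the Wiener–Lévy theorem, $A$, $h_i$ and $1/h_i$ are causal with absolutely summable coefficients.
- A nonzero causal, absolutely summable filter is nonzero at almost every frequency. If it is rational, it has finitely many zeros.
- By the Fejér–Riesz theorem, a strictly positive cosine polynomial equals $|g|^2$ for a real polynomial $g$ in $z^{-1}$ with positive constant term and no zeros in $|z|\ge1$.

## Appendix B: Proofs

### B.1 Preparatory Results

**Lemma 1 (Disjoint Ancestry).** *In an SCG, let $p,q$ be distinct ancestors of $i$, neither an ancestor of the other. Then $An(p)\cap An(q)=\emptyset$. Moreover, no parent of $i$ is an ancestor of another ancestor of $i$. In particular, $an(i)$ is the disjoint union of the sets $An(p)$ for $p\in pa(i)$.*

*Proof.* A node in $An(p)\cap An(q)$ has a path to $i$ through $p$ and a path to $i$ through $q$. These paths coincide, so $p$ and $q$ lie on one directed path, a contradiction. A parent of $i$ that is an ancestor of another ancestor of $i$ has two paths to $i$. ∎

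*Proof of Proposition 1.* Since $\mathcal G$ is acyclic, $\det(I-B)=\prod_i(1-B_{ii})$, so each $1-B_{ii}$ has a causal summable inverse. Give the edge $k\to i$ the weight $B_{ik}/(1-B_{ii})$. By substitution, $A_{kk}=(1-B_{kk})^{-1}$, and for $i\neq k$ the filter $A_{ik}$ is $A_{kk}$ times the product of the weights on the path from $k$ to $i$. It is zero if there is no such path.

Since $e_i=\sum_ka_{ik}v_k/\sigma_k$, we have
$$\rho_{ij}=\sum_{k\in An(j)}a_{ik}\overline{a_{jk}}, \tag{B.1}$$
and (1) follows from the Cauchy–Schwarz inequality.

Now let $j\in an(i)$, and let $F$ be the product of the weights on the path from $j$ to $i$. For $k\in An(j)$, the only path from $k$ to $i$ passes through $j$. Hence $a_{ik}=(Fh_j/h_i)a_{jk}$. By (B.1), $\rho_{ij}=Fh_j/h_i$, which is nonzero and strictly causal. This proves (2), and summing squared moduli over $k$ gives equality in (1). ∎

Grouping the noises as in Lemma 1 and using (2), we also obtain
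$$e_i=\sum_{p\in pa(i)}\rho_{ip}e_p+a_{ii}v_i/\sigma_i,\qquad\sum_{p\in pa(i)}c_{ip}=1-|a_{ii}|^2. \tag{B.2}$$

The next lemma builds VARs with prescribed coherences.

**Lemma 2 (Realization).** *Let $\mathcal D$ be a DAG whose edges go from lower to higher indices. Assign a nonzero cosine polynomial $u_{ik}$ to each edge $k\to i$. Define a symmetric array by*
$$r_{ii}=1,\qquad r_{ij}=\sum_{k\in pa(i)}u_{ik}r_{kj}\quad(j<i).$$
*Suppose that $q_i=\sum_{k,l\in pa(i)}u_{ik}u_{il}r_{kl}<1$ for every $i$. Then there is a VAR with graph $\mathcal D$ and coherences $c_{ij}=r_{ij}^2$, in which $j\rightsquigarrow i$ whenever $j<i$ and $r_{ij}$ is not identically zero.*

*Proof.* Let $L$ exceed the degrees of all the $u_{ik}$ and $r_{ij}$. Factor $1-q_i=|g_i|^2$ by the Fejér–Riesz theorem. With $v$ white of identity covariance, define
$$y_i=\sum_{k\in pa(i)}z^{-(i-k)L}u_{ik}\,y_k+g_iv_i .$$
The filters in the sum are strictly causal polynomials. By induction on $i$, each $y_i$ has spectrum $q_i+|g_i|^2=1$, and the cross-spectrum of $y_i$ and $y_j$ is $z^{-(i-j)L}r_{ij}$. This is strictly causal for $j<i$.

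Put $G=\prod_ig_i$ and $x=G^{-1}y$. Then $e_i=y_i$ and
$$(G/g_i)\,x_i=\sum_{k\in pa(i)}(G/g_i)\,z^{-(i-k)L}u_{ik}\,x_k+v_i .$$
This polynomial system is triangular, and its diagonal has no zeros in $|z|\ge1$. Dividing the $i$th equation by the constant term of $G/g_i$ gives a VAR with graph $\mathcal D$. ∎

### B.2 Correctness of Algorithm 1

*Proof of Theorem 1.* Let $j\in an(i)$. The filter $\rho_{ij}$ is nonzero and causal, and it is rational if $x$ is a VAR. Thus $c_{ij}>0$ holds $\mu$-almost everywhere. By (2), $|a_{ij}|^2=c_{ij}|a_{jj}|^2$, and $a_{jj}$ has no zeros. Hence $W_{ij}>0$ and $\theta_{ij}>0$. If instead $j\notin An(i)$, then $\theta_{ij}=0$.

*Step 1 finds the sources.* A node with a parent has a nonzero row in $W$. Let $s$ be a source. By (B.1), $c_{js}=|a_{js}|^2$, so either $\rho_{js}=0$, or $s\in an(j)$ and $s\rightsquigarrow j$. In both cases $W_{sj}=0$. We also see that $W_{js}>0$ exactly when $s\in an(j)$.

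*Step 2 gives a topological order.* Let $j\in an(i)$ be a non-source. The source ancestors of $j$ form a nonempty subset of those of $i$. For each such $s$, (2) gives $c_{is}=c_{ij}c_{js}$. Since $c_{ij}<1$, it follows that $W_{is}<W_{js}$. So either $j$ has fewer source ancestors than $i$, or it has the same ones and a larger sum. In both cases $j$ precedes $i$.

*Step 3 is correct.* We show by induction that the computed $\theta_{ij}$ is the true share and that $\Theta_{ij}=\sum_{k\in An(j)}\theta_{ik}$. By the induction hypothesis and Lemma 1,
$$\sum_{p\in pa(j)}\Theta_{ip}=\sum_{k\in an(j)}\theta_{ik}.$$
By Proposition 1, $W_{ij}$ exceeds this sum by exactly $\theta_{ij}$ if $j\in an(i)$. Otherwise $W_{ij}$ is at most this sum and $\theta_{ij}=0$. This proves the claim, so $an(i)$ is correct. Lemma 1 shows that $pa(i)$ is correct as well. Each $i$ costs $O(n+|\mathcal E|)$ operations. ∎

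### B.3 The Main Theorem

If $\Phi$ has the form (3), applying $\psi^{-1}$ to its table and padding with zeros gives an admissible array. Theorem 1 then shows that $\Phi$ identifies the SCGs.

For the converse, assume throughout this subsection that $\Phi$ identifies the SCGs on $n\ge4$ nodes. Nodes not mentioned in a construction are isolated. Let
$$U=\{u\in C[0,\pi]:0<u<1\},\qquad N(u)=\Phi(u^2),$$
and let $U_0$ be the set of cosine polynomials in $U$. It is convex and dense in $U$. The proof consists of four lemmas.

**Lemma 3 (Monotonicity).** *After replacing $\Phi$ by $-\Phi$ if necessary, $\Phi(c)<\Phi(\tilde c)$ whenever $c<\tilde c$ in $U$.*

*Proof.* Let $s,r\in U_0$. Apply Lemma 2 to the chain with $(u_{21},u_{32})=(s,r)$ and to the fork with $(u_{21},u_{31})=(s,r)$. The triples $(r_{21},r_{31},r_{32})$ are
$$(s,\;sr,\;r)\qquad\text{and}\qquad(s,\;r,\;sr). \tag{B.3}$$
The two VARs have the same one-way pairs and different graphs, so $N(sr)\ne N(r)$. Since $U_0\times U_0$ is connected, the difference has constant sign. Choose the sign of $\Phi$ so that $N(sr)<N(r)$.

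By density, $N(sr)\le N(r)$ for all $s,r\in U$. Equivalently, $N(u)\le N(r)$ whenever $u<r$ in $U$. Given such $u$ and $r$, choose $p\in U_0$ and a constant $s\in(0,1)$ with $u<sp<p<r$. Then $N(u)\le N(sp)<N(p)\le N(r)$. ∎

By continuity, $c\le\tilde c$ in $U$ implies $\Phi(c)\le\Phi(\tilde c)$.

**Lemma 4 (Exchange).** *Suppose that $c$, $\tilde c$, $d$, $c+d$ and $\tilde c+d$ lie in $U$, and that $\Phi(c)=\Phi(\tilde c)$. If a constant $\kappa$ satisfies $\|\sqrt{\tilde c}-\sqrt c\|^2\le\kappa<d$, then*
$$\Phi(\tilde c+d-\kappa)\le\Phi(c+d).$$

*Proof.* First take $s,s',r,w\in U_0$ with
$$s^2+s'^2<1,\qquad w^2+s'^2r^2<1,\qquad N(w)=N(sr).$$
Apply Lemma 2 to the two graphs of Example 2, with $u_{31}=s$ and $u_{32}=s'$ in both. In the mediated graph take $u_{43}=r$. In the confounded graph take $u_{41}=w$ and $u_{42}=s'r$. In both, $r_{21}=0$. The vectors $(r_{31},r_{32},r_{41},r_{42},r_{43})$ are
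$$(s,\;s',\;sr,\;s'r,\;r)\qquad\text{and}\qquad(s,\;s',\;w,\;s'r,\;sw+s'^2r).$$
The first four labels in the two tables agree, so $N(sw+s'^2r)\ne N(r)$.

The same holds with $s'$ replaced by $\lambda s'$ for every $\lambda\in(0,1]$. As $\lambda\to0$, the left side tends to $N(sw)$, and Lemma 3 gives $N(sw)<N(w)=N(sr)<N(r)$. By the intermediate value theorem,
$$N(sw+s'^2r)<N(r). \tag{B.4}$$

Next let $s,r,w\in U$ satisfy $w^2+(1-s^2)r^2<1$ and $N(w)=N(sr)$. Choose sequences in $U_0$ with
$$s_m\to s,\qquad r_m\to r,\qquad w_m\to w,\qquad s_m'\to\sqrt{1-s^2},\qquad s_m^2+s_m'^2<1 .$$
For every small constant $\delta>0$ we have $N(w-\delta)<N(sr)<N(w+\delta)$. By continuity and the intermediate value theorem, we may therefore add constants tending to zero to the $w_m$ so that $N(w_m)=N(s_mr_m)$ for large $m$. Passing to the limit in (B.4) gives
$$N\big(sw+(1-s^2)r\big)\le N(r). \tag{B.5}$$

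Finally take $r=\sqrt{c+d}$, $s=\sqrt c/r$ and $w=\sqrt{\tilde c}$. These satisfy the hypotheses of (B.5), and
$$\big(sw+(1-s^2)r\big)^2=w^2+(1-s^2)r^2-(1-s^2)(w-sr)^2\ge\tilde c+d-\kappa .$$
Monotonicity completes the proof. ∎

The loss $\kappa$ is quadratic in the distance from $c$ to $\tilde c$. We remove it by moving along a level set in many small steps.

For $c\in U$ and $\xi\in C[0,\pi]$, Lemma 3 shows that at most one real number $\ell_c(\xi)$ satisfies
$$c+\xi-\ell_c(\xi)\in U,\qquad\Phi\big(c+\xi-\ell_c(\xi)\big)=\Phi(c).$$
For $\delta>0$ let $U_\delta=\{c\in C[0,\pi]:\delta\le c\le1-\delta\}$. If $c\in U_\delta$ and $\|\xi\|\le\delta/4$, then $\ell_c(\xi)$ exists, because $c+\xi-\|\xi\|\le c\le c+\xi+\|\xi\|$. On this ball,
$$\ell_c(0)=0,\qquad|\ell_c(\xi)-\ell_c(\xi')|\le\|\xi-\xi'\|. \tag{B.6}$$
Indeed, if the inequality failed, one point of a level set would lie strictly above another.

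**Lemma 5 (Translation).** *If $c,\,c+d\in U_\delta$ with $d>0$, and $\|\xi\|\le\delta/4$, then $\ell_{c+d}(\xi)=\ell_c(\xi)$.*

*Proof.* Take an integer $m>1/\min d$ and define
$$c_k=c+\tfrac km\xi-\ell_c\big(\tfrac km\xi\big),\qquad k=0,\dots,m.$$
These functions lie on one level set of $\Phi$. By (B.6), $\|c_k-c\|\le\delta/2$ and $\|c_{k+1}-c_k\|\le\delta/(2m)$. In particular $c_k\ge\delta/2$ and $c_k+d<1$, and
$$\|\sqrt{c_{k+1}}-\sqrt{c_k}\|^2\le\frac{\|c_{k+1}-c_k\|^2}{2\delta}\le\frac1{m^2}.$$
Apply Lemma 4 with $\kappa=m^{-2}$ and with $d-km^{-2}$ in place of $d$. This gives
$$\Phi\big(c_{k+1}+d-(k+1)m^{-2}\big)\le\Phi\big(c_k+d-km^{-2}\big).$$
The endpoint $c^*=c_m=c+\xi-\ell_c(\xi)$ does not depend on $m$. Chaining the inequalities gives $\Phi(c^*+d-1/m)\le\Phi(c+d)$, and letting $m\to\infty$ gives $\Phi(c^*+d)\le\Phi(c+d)$.

Traversing the $c_k$ in reverse order gives the opposite inequality. Hence $\Phi(c+d+\xi-\ell_c(\xi))=\Phi(c+d)$, which is the claim. ∎

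**Lemma 6 (Linearity).** *$\Phi$ has the form (3).*

*Proof.* Write $\ell=\ell_{1/2}$ and let $0<\delta\le1/4$. Every $c\in U_{2\delta}$, including the constant $1/2$, lies strictly above the constant function $\delta\in U_\delta$. Two applications of Lemma 5 therefore give
$$\Phi\big(c+\xi-\ell(\xi)\big)=\Phi(c)\qquad(c\in U_{2\delta},\ \|\xi\|\le\delta/4). \tag{B.7}$$

For small $\xi,\xi'$, apply (B.7) at $1/2$ and then at $1/2+\xi-\ell(\xi)$. By uniqueness, $\ell(\xi+\xi')=\ell(\xi)+\ell(\xi')$. Hence $\Lambda(\xi)=m\,\ell(\xi/m)$ is independent of the integer $m$ once $m$ is large. It defines an additive map on $C[0,\pi]$ that agrees with $\ell$ near zero.

By (B.6), $\Lambda$ is 1-Lipschitz, and so it is linear with norm at most one. Also $\Lambda(1)=1$, since $\ell$ fixes small constants. By the Riesz representation theorem, $\Lambda(\xi)=\int\xi\,d\mu$ for a probability measure $\mu$.

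Let $c\in U$. The segment from $c$ to the constant $\Lambda(c)$ lies in some $U_{2\delta}$, and its direction lies in $\ker\Lambda$. By (B.7), $\Phi$ is locally constant on this segment, hence constant. Thus $\Phi(c)=\psi(\Lambda(c))$, where $\psi$ is the restriction of $\Phi$ to constants. The identity extends to $\mathcal X$ by continuity, and $\psi$ is strictly monotone by Lemma 3.

Suppose that $\mu$ had finite support. Take $s=1/2$ and a nonzero cosine polynomial $r$ with $|r|<1$ that vanishes on the support. The chain and the fork in (B.3) would then have equal tables, a contradiction. ∎

This proves Theorem 2.

### B.4 Maximality

*Proof of Theorem 3.* Sufficiency follows from Theorem 1. For necessity we may take $\Phi(c)=\int c\,d\mu$.

Suppose that a member of $\mathcal C$ is not an SCG. Choose in it two distinct directed paths with the same endpoints and least total length. They share no interior node. Let $V$ be their node set, and let $\mathcal D\in\mathcal C$ be the graph obtained by deleting all other edges. Deleting the last edge $e_*$ of one path gives $\mathcal T\in\mathcal C$, a rooted tree on $V$. Number the nodes in a topological order of $\mathcal D$.

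Give the edges of $\mathcal T$ weights $u=(u_e)$ in $U_0$. For distinct $i,j\in V$, Lemma 2 yields $r_{ij}=\prod_{e\in\Pi_{ij}}u_e$, where $\Pi_{ij}$ is the undirected path joining $i$ and $j$ in $\mathcal T$. The labels in the table form the vector
$$\Psi(u)=\Big(\int\prod_{e\in\Pi_{ij}}u_e^2\,d\mu\Big)_{j<i\text{ in }V}.$$

We find a point at which the derivative of $\Psi$ is onto. Since $\operatorname{supp}\mu$ is infinite, interpolation gives cosine polynomials $p_e$ such that $(p_e(\omega))_e$ attains every $0/1$ vector at some point of $\operatorname{supp}\mu$. Put $u_e=\frac12+\delta p_e$ with $\delta>0$ small. On $\operatorname{supp}\mu$, the vector $u^2=(u_e^2)_e$ then visits every vertex of a nondegenerate box.

Suppose that $(\lambda_{ij})$ annihilates the range of the derivative at $u$, and put
$$Q(y)=\sum_{j<i}\lambda_{ij}\prod_{e\in\Pi_{ij}}y_e .$$
Then $\int2u_e\,(\partial_eQ)(u^2)\,\xi\,d\mu=0$ for every edge $e$ and every cosine polynomial $\xi$. Hence $(\partial_eQ)(u^2)=0$ on $\operatorname{supp}\mu$. The polynomial $\partial_eQ$ is affine in each variable and vanishes at all vertices of a box, so it is zero. Thus $Q$ is constant. Its monomials are distinct and nonconstant, so $\lambda=0$.

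The derivative is therefore onto, and it remains so on cosine polynomials of some bounded degree. By the implicit function theorem, the image of $\Psi$ contains a neighbourhood of $\Psi(u)$.

Now restore $e_*$ with a small constant weight $\kappa>0$. Lemma 2 gives a VAR with graph $\mathcal D$. All $r_{ij}$ with $i,j\in V$ remain positive, so the one-way pairs are unchanged. As $\kappa\to0$, its labels tend to $\Psi(u)$. For small $\kappa$ its table is therefore also the table of a VAR with graph $\mathcal T\ne\mathcal D$. ∎

## Appendix C: Finite Sample Analysis

In this appendix $\mu$ is uniform, $\mathcal G$ is an SCG, and Assumption 1 holds. Write $\Delta_i(j,Q)=H_{ij}-\sum_{p\in Q}H_{ip}$. An *antichain* is a set in which no node is an ancestor of another.

### C.1 Local Inequalities

**Lemma 7.**

*(a) If $j\in pa(i)$ and $Q\subseteq an(j)$ is an antichain, then $\Delta_i(j,Q)\ge\eta\beta$.*

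*(b) If $j\notin An(i)$ and $i\notin an(j)$, then $\Delta_i(j,pa(j))\le0$.*

*(c) If $m\notin An(i)$ and $Q\subseteq pa(i)$, then $\Delta_i(m,Q)\le\eta^{-1}\sum_{p\in pa(i)\setminus Q}C_{pm}$.*

*Proof.* (a) By Lemma 1, the sets $An(p)$ for $p\in Q$ are disjoint subsets of $an(j)$. Proposition 1 then gives
$$\Delta_i(j,Q)\ge\theta_{ij}=\langle c_{ij}|a_{jj}|^2\rangle\ge\eta\beta .$$

(b) The noise $v_j$ is uncorrelated with $x_i$, so (B.2) gives $\rho_{ij}=\sum_{p\in pa(j)}\rho_{ip}\overline{\rho_{jp}}$. Let $[\cdot]_+$ denote the strictly causal part. Each $\overline{\rho_{jp}}$ is anticausal, so
$$[\rho_{ij}]_+=\Big[\sum_p[\rho_{ip}]_+\overline{\rho_{jp}}\Big]_+ .$$
Taking the strictly causal part does not increase the $L^2$ norm, and $\sum_pc_{jp}\le1$. The Cauchy–Schwarz inequality now gives $H_{ij}\le\sum_pH_{ip}$.

(c) If $i\in an(m)$, then $H_{im}=0$ and the claim is immediate. Otherwise $v_i$ is uncorrelated with $x_m$, and (B.2) gives $\rho_{im}=\sum_{p\in pa(i)}\rho_{ip}\rho_{pm}$. By (1) and Lemma 1,
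$$\sum_{p\in pa(i)}c_{pm}\le\sum_{k\in an(i)}|a_{mk}|^2\le1-|a_{mm}|^2\le1-\eta .$$
With $Q'=pa(i)\setminus Q$, the Cauchy–Schwarz inequality gives
$$c_{im}\le\Big(\sum_{p\in Q}c_{ip}+\eta^{-1}\sum_{p\in Q'}c_{pm}\Big)\Big(\sum_{p\in Q}c_{pm}+\eta\sum_{p\in Q'}c_{ip}\Big).$$
The second factor is at most $(1-\eta)+\eta=1$. Average over frequency, using $H_{im}\le C_{im}$ and $H_{ip}=C_{ip}$. ∎

### C.2 Correctness of Algorithm 2

*Proof of Theorem 4.* Assume inductively that $P$ contains the ancestors of each of its members, and that their parents are correctly recorded. Fix $i\notin P$.

By Lemma 1 and Proposition 1, every antichain $Q\subseteq an(i)$ satisfies $\sum_{p\in Q}H_{ip}\le1$. The same holds at every node, so all in-degrees are at most $1/\beta$. Whenever $|Q|\le2/\beta$, we have
$$|\hat\Delta_i(j,Q)-\Delta_i(j,Q)|\le3\varepsilon/\beta\le0.3\,\eta\beta. \tag{C.1}$$
Parts (a) and (b) of Lemma 7 therefore give
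$$pa(i)\cap P\subseteq J_i\subseteq an(i).$$
Each $j\in J_i$ has $H_{ij}\ge\beta-2\varepsilon\ge\beta/2$, so the antichain $E_i$ has at most $2/\beta$ members. Write $Q_m=\{p\in E_i:\hat C_{pm}>\varepsilon\}$.

*Suppose that $pa(i)\subseteq P$.* Then $E_i=pa(i)$ by Lemma 1. Any $m\notin P\cup\{i\}$ lies outside $An(i)$, and $C_{pm}\le2\varepsilon$ for $p\in E_i\setminus Q_m$. By Lemma 7(c),
$$\hat\Delta_i(m,Q_m)\le\frac{2\varepsilon}{\eta\beta}+\Big(1+\frac1\beta\Big)\varepsilon\le0.4\,\eta\beta<\gamma .$$
Thus $i$ is ready.

*Suppose that $i$ has a parent $m\notin P$.* Each $p\in Q_m$ has $C_{pm}>0$, so $An(p)$ meets $An(m)$ by (B.1). Since $p\in an(i)$, Lemma 1 forces $p\in An(m)$, and $p\ne m$ because $p\in P$. Lemma 7(a) and (C.1) give $\hat\Delta_i(m,Q_m)\ge0.7\,\eta\beta>\gamma$. Thus $i$ is not ready.

The ready nodes are therefore exactly those whose parents all lie in $P$, and each receives its correct parents. Such a node exists because $\mathcal G$ is acyclic. The algorithm ends after $n$ rounds, each of polynomial cost. ∎

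### C.3 Estimation

*Proof of Proposition 2.* Let $\mathcal K$ be the set of bivariate covariance sequences satisfying the two stated bounds. It is closed and bounded in $\ell^1$ with uniformly small tails, and hence compact.

The canonical factor is obtained by taking the logarithm of the spectrum, keeping its strictly causal part and half its constant term, and exponentiating. On strictly positive spectra these operations are continuous in the Banach algebra $\ell^1(\mathbb Z)$. Thus $H$ and $C$ are uniformly continuous on $\mathcal K$. There are therefore $L$ and $\delta>0$, depending only on $M$ and $\varepsilon$, with the following property. If two members of $\mathcal K$ agree entrywise within $3\delta$ at all lags $|\tau|\le L$, their values of $H$ and $C$ agree within $\varepsilon$.

Fix a finite $\delta$-net of $\mathcal K$ for the maximum distance over these entries. For each pair of nodes, choose the point of the net nearest to the unbiased sample covariances, and use its values as $\hat H$ and $\hat C$. If all sample covariances at these lags are accurate to $\delta$, the chosen point is within $3\delta$ of the truth, and Theorem 4 applies.

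It remains to bound the failure probability. For a standard Gaussian vector $g$ and a matrix $D$, the Hanson–Wright inequality [14] states that
$$\mathbb P\big(|g^\top Dg-\operatorname{tr}D|>\delta\big)\le2\exp\Big(-\kappa_0\min\Big\{\frac{\delta^2}{\|D\|_F^2},\frac{\delta}{\|D\|}\Big\}\Big),$$
where $\kappa_0>0$ is an absolute constant. The covariance matrix of $T\ge2L$ observations of a pair has operator norm at most $2M$. Each sample covariance is thus such a quadratic form, with $\|D\|=O(M/T)$ and $\|D\|_F^2=O(M^2/T)$. A union bound gives failure probability at most $2n^2(2L+1)e^{-\kappa T}$, where $\kappa>0$ depends only on $M$ and $\delta$. The proposition follows. ∎
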